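\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vertk}{\stackrel{\mathcal D}{\longrightarrow}}

\title{The limit laws of the largest interpoint distance\\ in ellipsoids of varying shape and dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $M_n$ be the diameter of $n$ independent uniform points in an ellipsoid with semi-axes $1=a_1\ge\dots\ge a_d$. Henze and Jammalamadaka obtained a Weibull limit for a fixed ellipsoid with $a_2=1$. We allow the dimension and all semi-axes to depend on $n$ in an arbitrary way. We prove that a Poisson formula for the distribution function of $M_n$, with an explicit correction factor, is asymptotically exact if and only if $\prod_{j\ge2}(1-a_j^4)\to0$. In particular, it holds uniformly over all dimensions and all ellipsoids with $a_2=1$. The correction factor cannot be omitted in growing dimension. We also show that every nondegenerate limit of the affinely normalized diameter belongs to one of four explicit families. A Gumbel limit occurs if and only if $d\to\infty$ and the above product tends to zero.
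\end{abstract}

\section{Introduction and statement of the main result}

For independent and identically distributed points $X_1,\dots,X_n$ in $\R^d$, $d\ge2$, write
\[
M_n=\max_{1\le i<j\le n}\|X_i-X_j\|
\]
for the Euclidean diameter of the sample. Most limit theorems for $M_n$ keep the distribution of the points fixed. Matthews and Rukhin \cite{mr93} and Jammalamadaka and Janson \cite{jj15} found Gumbel limits for normal and other spherically symmetric samples. Demichel, Fermin and Soulier \cite{dfs15} treated elliptical distributions with Gumbel-type tails. For bounded supports, see Appel, Najim and Russo \cite{anr} on planar regions, Lao \cite{lao10} and Mayer and Molchanov \cite{mm07} on the ball, and Schrempp \cite{sc16,sc19} on ellipsoids and smooth bodies with a unique major axis.

Following Henze's work \cite{he26} in $\R^3$, Henze and Jammalamadaka \cite{hj26} settled the case of a fixed ellipsoid whose largest semi-axis has length $1$ and multiplicity $k\ge2$. For uniform points they proved
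\begin{equation}\label{HJ}
\PP\bigl(n^{2/\alpha}(2-M_n)>t\bigr)\to\exp(-K_{\mathcal A}t^\alpha/2),\qquad \alpha=d+\frac{3-k}{2},
\end{equation}
where $K_{\mathcal A}$ is a multiple integral. This convergence is not uniform in the ellipsoid: the exponent jumps when two axes merge, and $d$ must stay fixed.

In growing dimension, Cai, Fan and Jiang \cite{cfj13} determined the extreme angles of uniform points on a sphere. Heiny and Kleemann \cite{hk25} and Heiny, Jiang, Pham and Qi \cite{hjpq26} studied $M_n$ for vectors with independent and identically distributed coordinates, under growth conditions linking $n$ and $d$.

We extend \eqref{HJ} to \emph{all sequences of ellipsoids}, with no relation between sample size, dimension and shape. Let $X_1,\dots,X_n$ be independent and uniform on
\[
E=\operatorname{diag}(a_1,\dots,a_d)\,\mathbb B^d,\qquad 1=a_1\ge a_2\ge\dots\ge a_d\ge0,
\]
where $\mathbb B^d$ is the unit ball, and $d\ge2$ and the $a_j$ may depend on $n$. If some $a_j$ vanish, we use the image of the uniform law on $\mathbb B^d$. Put
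\[
D_n=\frac{M_n^2}{4},\qquad p(x)=\PP\bigl(\|X_1-X_2\|^2>4x\bigr),\qquad \Pi_n=\prod_{j=2}^d(1-a_j^4).
\]
The hypothesis of \cite{hj26} is $\Pi_n=0$.

One normalization will serve for all growth rates of $d$. For $0<\tau<1$ define
\begin{gather*}
\eta_j=\frac{\tau a_j^2}{2-\tau a_j^2},\quad w_j=\frac{\tau a_j^2}{1-\tau a_j^2},\quad
\delta=\frac{2d+3}{2d+3+\sum_jw_j},\quad r=\frac{1-\delta}{\tau},\quad \kappa=\frac{(d+1)\tau}{\delta},\\
K=\delta\sum_{j=1}^d\eta_jw_j,\quad v=\frac{K}{2-\delta},\quad J=-\frac12\sum_{j=2}^d\log(1-\eta_j^2),\quad
\vartheta=2\Phi\Bigl(\frac{1+J}{\sqrt v}\Bigr)-1,
\end{gather*}
where $\Phi$ is the standard normal distribution function. Let $\tau_n$ be any solution of
\begin{equation}\label{taun}
\binom n2\,\vartheta\,p(r)=1,
\end{equation}
and let $r_n,\kappa_n,\vartheta_n,J_n$ be the corresponding values. A solution exists once $n$ exceeds an absolute constant; see Subsection~\ref{sub:tail}.

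\begin{theorem}\label{thm:poisson}
For an arbitrary sequence of ellipsoids,
\begin{equation}\label{formula}
\sup_{x\in\R}\Bigl|\PP(D_n\le x)-\exp\Bigl(-\binom n2\vartheta_n\,p(x)\Bigr)\Bigr|\to0
\end{equation}
holds if and only if $\Pi_n\to0$. In particular, \eqref{formula} holds uniformly over all $d\ge2$ and all ellipsoids with $a_2=1$.
\end{theorem}

The classical Poisson formula has $1$ in place of $\vartheta_n$. Remark~\ref{rem:theta} shows that $\vartheta_n$ can converge to any number in $[0,1]$, even when $a_2=1$. The next theorem identifies the limit laws.

\begin{theorem}\label{thm:laws}\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $d$ be constant and $\Pi_n\to0$. Then $\vartheta_n\to1$ and $\eps_n:=1-r_n\to0$. Suppose that $(1-a_j^2)/\eps_n\to\beta_j\in[0,\infty]$ for $1\le j\le d$. Let $k$ be the number of finite $\beta_j$, put $\alpha=d+(3-k)/2$, and let $\Theta$ be uniform on $\Sp^{k-1}$. Then, for $t\ge0$,
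\[
\PP(2-M_n>t\eps_n)\to e^{-\psi(t)/\psi(1)},\qquad \psi(t)=\BE\Bigl(t-\sum_{j\le k}\beta_j\Theta_j^2\Bigr)_+^{\alpha}.
\]
\item Let $d\to\infty$ and $\Pi_n\to0$. Then, for $t\in\R$,
\[
\PP\bigl(\kappa_n\sqrt{r_n}\,(M_n-2\sqrt{r_n})\le t\bigr)\to\exp(-e^{-t}).
\]
\item Let $d$ be constant and $a_j\to a_j^*$, where $a_2^*<1$. Put $a^*_{d+1}=a^*_{d+2}=0$. Then
\[
n^{2/(d+1)}(2-M_n)\vertk\min_{x\in\mathcal P,\,y\in\mathcal P'}\frac14\sum_{j=2}^{d+2}\bigl((x_j+y_j)^2+(1-a_j^{*2})(x_j-y_j)^2\bigr).
\]
Here $\mathcal P,\mathcal P'$ are independent homogeneous Poisson processes in $\R^{d+1}$ whose intensity is the reciprocal of the surface area $|\Sp^{d+1}|$.
\item Let $d\to\infty$ and $\liminf\Pi_n>0$. Suppose that $\rho_{j,n}:=a_j^2/(2-a_j^2)\to\rho_j$ for each $j\ge2$, and that $\sum_{j\ge2}\rho_{j,n}^2\to\sigma^2+\sum_{j\ge2}\rho_j^2$. Then $J_n\to J_*:=\frac12\bigl(\sigma^2-\sum_{j\ge2}\log(1-\rho_j^2)\bigr)$ and
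\[
\kappa_n\sqrt{r_n}\,(M_n-2\sqrt{r_n})\vertk\sup_{i,l\ge1}(\Lambda_i+\Lambda_l'+\Psi_{il})+J_*-\log(1+J_*),
\]
where
\[
\Psi_{il}=\sigma\mathcal N_{il}-\sigma^2-\sum_{j\ge2}\frac{\rho_j^2(G_{ij}^2+G_{lj}'^2)+2\rho_jG_{ij}G'_{lj}}{2(1-\rho_j^2)}.
\]
Here $(\Lambda_i)$, $(\Lambda'_l)$ are Poisson processes on $\R$ with intensity $e^{-x}\D x$, the variables $G_{ij},G'_{lj},\mathcal N_{il}$ are standard normal, and all of these are independent.
\end{enumerate}
These assertions also hold along subsequences, and every sequence of ellipsoids has a subsequence covered by one of them. Some affine normalization of $M_n$ has a Gumbel limit if and only if $d\to\infty$ and $\Pi_n\to0$.
\end{theorem}

Part (a) contains \eqref{HJ} and interpolates between its different exponents. Part (c) is Schrempp's law \cite{sc16}, written in other coordinates and allowing for varying axes; we include it to complete the list. The law in (d) combines two features known from other models: the quadratic correction of \cite[Theorem 3.1]{dfs15} and the independent normal perturbations of \cite[Theorem 2.2]{hjpq26}.

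As in \cite{hj26}, we count distant pairs by the Chen--Stein method. When $d\to\infty$, however, their expected number can be dominated by points that are unlikely to occur in the sample. Removing such points is an idea used in \cite{mr93,jj15,hjpq26}. We do so by means of a quadratic height function adapted to the axes, and $\vartheta$ is the proportion of the expectation that remains. The two-point tail is handled by the saddlepoint tilt for ratios of quadratic forms (see, e.g., \cite{bp08}), for which we prove the dimension-free estimates that we need.

\section{Proof of the main result}

We usually suppress the index $n$. The letters $c,C$ denote positive constants that do not depend on $n$. All arguments apply equally along subsequences.

\subsection{Coordinates and heights}

Put $\nu=d+1$, $m=d+2$, $N=2d+3$, and $a_j=\eta_j=w_j=0$ for $j>d$. The first $d$ coordinates of a uniform point $U$ on $\Sp^{m-1}$ are uniform on $\mathbb B^d$. For $x,y\in\Sp^{m-1}$ write
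\[
Z=\frac{x-y}2,\qquad V=\frac{x+y}2,\qquad D=D(x,y)=\sum_ja_j^2Z_j^2.
\]
We may thus assume that $D_n=\max_{i<j}D(U_i,U_j)$ for independent copies $U_i$ of $U$. Note that
\begin{equation}\label{deficit}
1-D=\|V\|^2+\sum_{j\ge2}(1-a_j^2)Z_j^2.
\end{equation}

Given $\tau$, let $H=\operatorname{diag}(\eta_1,\dots,\eta_m)$. Define the \emph{height} of a point and the \emph{excess} of a pair by
\[
\ell(x)=\frac{\nu}{2\delta}\bigl(\langle Hx,x\rangle-(1-\delta)\bigr),\qquad W=\kappa(D-r).
\]
Since $\tau a_j^2=2\eta_j/(1+\eta_j)$, a comparison of coefficients gives the identities
\begin{align}
2-2\tau D&=\sum_{j\le m}\frac{(y_j+\eta_jx_j)^2}{1+\eta_j}+\sum_{j\le m}(1-\eta_j)x_j^2,\label{id1}\\
\ell(x)+\ell(y)-W&=\frac\nu\delta\sum_{j\le m}\eta_j\bigl(V_j^2-(1-\tau a_j^2)Z_j^2\bigr).\label{id2}
\end{align}
The last sum in \eqref{id1} equals $\delta(1-2\ell(x)/\nu)$.

For $j\le N$ put
\[
s_j^2=\delta(1+w_j)=\frac{\delta}{1-\tau a_j^2}=\delta\,\frac{1+\eta_j}{1-\eta_j},\qquad c_j=s_j^2-1,\qquad s^2=\sum_{j\le N}c_j^2.
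\]
The definition of $\delta$ says that $\sum_{j\le N}c_j=0$. Also $c_j\ge-(1-\delta)$, with equality for the $d+3$ indices $j>d$.

\begin{lemma}\label{lem:par}
We have $K=N(1-\delta)-2\delta\sum_j\eta_j$ and
\begin{gather*}
N(1-\delta)^2\le K\le N(1-\delta),\qquad 2\delta\|\eta\|^2\le K,\qquad\|\eta\|^2\le1+2J,\\
K/8\le s^2\le2Ks_1^2,\qquad s\le2K+1.
\end{gather*}
\end{lemma}

\begin{proof}
The identity follows from $\eta_jw_j=w_j-2\eta_j$ and $\delta\sum w_j=N(1-\delta)$. The bounds on $\|\eta\|$ follow from $w_j\ge2\eta_j$ and $x\le-\log(1-x)$. Since $w_j^2=\eta_jw_j(2+w_j)$ and $\sum_{j\le d}(2+w_j)\le N/\delta$, the Cauchy--Schwarz inequality gives $N^2(1-\delta)^2\le KN$.

Next, $s^2=\delta^2\|w\|^2-\delta^2(\sum w_j)^2/N$ lies between $\delta^2\|w\|^2/2$ and $\delta^2\|w\|^2$, because $d<N/2$. Hence $s^2\le K\delta(2+w_1)\le2Ks_1^2\le2K(1+s)$, and so $s\le2K+1$. If $\delta\ge1/2$, then $K\le\delta\|w\|^2/2\le2s^2$. Otherwise $s^2\ge(d+3)/4\ge K/8$.
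\end{proof}

\subsection{The two-point tail}\label{sub:tail}

We begin with constant dimension.

\begin{lemma}\label{lem:fixed}
Let $d$ be constant, $0<\eps_n\to0$, and $(1-a_j^2)/\eps_n\to\beta_j\in[0,\infty]$. With $k,\alpha,\psi$ as in Theorem~\ref{thm:laws}(a), we have for $t>0$
\[
p(1-t\eps_n)\sim C_{d,k}\,\eps_n^\alpha\,\psi(t)\prod_{j=k+1}^d(1-a_j^2)^{-1/2},\qquad
C_{d,k}=\frac{d!\,\Gamma(\frac d2+1)}{\Gamma(\frac{d+1}2)\Gamma(\frac k2)\Gamma(\alpha+1)}.
\]
\end{lemma}

\begin{proof}
For the pair $(U_1,U_2)$, the vector $Z$ is spherically symmetric and $\|Z\|^2$ has the law $\operatorname{Beta}(\nu/2,\nu/2)$. Hence $D=B\sum_{j\le d}a_j^2\theta_j^2$, where $\theta$ is uniform on $\Sp^{d-1}$ and independent of $B$, and $B$ is a product of independent $\operatorname{Beta}(\nu/2,\nu/2)$ and $\operatorname{Beta}(d/2,1)$ variables. Integrating their densities near $1$ gives $\PP(B>1-y)\sim C_{d,d}\,y^{(d+3)/2}$. Therefore, uniformly in the axes,
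\[
p(1-\eps)\sim C_{d,d}\,\BE\Bigl(\eps-\sum_{j\le d}(1-a_j^2)\theta_j^2\Bigr)_+^{(d+3)/2}\qquad(\eps\downarrow0).
\]
Let $q=d-k$. The last $q$ coordinates of $\theta$ have density $\pi^{-q/2}\Gamma(d/2)\Gamma(k/2)^{-1}(1-\|y\|^2)^{k/2-1}$, and they are independent of the direction $\Theta$ of the first $k$. Rescale the $j$th coordinate, $j>k$, by $(\eps_n/(1-a_j^2))^{1/2}\to0$. Dominated convergence and the formula
\[
\int_{\R^q}(A-\|y\|^2)_+^{(d+3)/2}\,\D y=\frac{\pi^{q/2}\Gamma(\frac{d+5}2)}{\Gamma(\alpha+1)}A_+^{\alpha}
\]
finish the proof.
\end{proof}

For general $d$ we represent the conditional law of a distant pair. Let $\xi$ be standard normal in $\R^N$, and put
\[
g=(s_j\xi_j)_{j\le m},\quad\chi^2=\sum_{j>m}\xi_j^2,\quad F=\sum_{j\le N}c_j\xi_j^2,\quad R^2=\|g\|^2+\delta\chi^2=\|\xi\|^2+F.
\]
Given $\xi$, let $\omega$ be uniform on the unit sphere of $g^\perp\subset\R^m$. Set
\[
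\zeta=\chi\omega,\qquad Z=g/R,\qquad V=\sqrt\delta\,\zeta/R.
\]
The pair $(V+Z,V-Z)$ has excess $W=\nu F/R^2$. We claim that the conditional law of $(U_1,U_2)$ given $D>r$ is the law of this pair under
\begin{equation}\label{defQ}
\D\QQ=\frac{\mu\prod_{j\le N}s_j}{p(r)}\;\frac{e^{-F/2}}{\|Z\|}\,\mathbf 1\{F>0\}\,\D\PP,\qquad\mu=\tfrac12\BE\|U_1-U_2\|.
\end{equation}
Indeed, let $Z'$ consist of the first $m$ coordinates of $G/\|G\|$, where $G$ is standard normal in $\R^N$. Then $\|Z'\|^2$ has the law $\operatorname{Beta}(m/2,\nu/2)$, so the law of $(U_1-U_2)/2$ has density $\mu/\|z\|$ with respect to that of $Z'$. The substitution $G_j=s_j\xi_j$ contributes $e^{-F/2}\prod s_j$. Finally, given $U_1-U_2$, the direction of $U_1+U_2$ is uniform in the orthogonal complement. This proves the claim. Note that $\mu\ge1/2$, and $\mu\to2^{-1/2}$ as $d\to\infty$.

Suppose that $K\le N/4$. Then $c_j\ge-1/2$ by Lemma~\ref{lem:par}, so $\prod s_j\ge e^{-s^2/2}$. Since $\BE F=0$, $\BE F^2=2s^2$ and $\BE F^4\le60s^4$, we have $\PP(0<F\le Cs)\ge c$. Thus \eqref{defQ} gives, with absolute constants,
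\begin{equation}\label{crude}
p(r)\ge c\,e^{-C(1+K)^2}\qquad\text{if }K\le N/4.
\end{equation}
As $\tau\downarrow0$, we have $K\to0$, $\vartheta\to1$ and $r\to\sum a_j^2/N$. As $\tau\uparrow1$, we have $r\to1$ and $p(r)\to0$. By continuity, the equation $\binom n2\vartheta p(r)=\lambda$ is solvable for every $\lambda>0$ and $n\ge n_0(\lambda)$. This includes \eqref{taun}.

Call a sequence of values $\tau$ \emph{admissible with limit $\lambda$} if $d\to\infty$ and $\binom n2\vartheta p(r)\to\lambda\in(0,\infty)$. For such a sequence,
\begin{equation}\label{adm}
K\to\infty,\qquad s\to\infty,\qquad n^2p(r)=O(\sqrt K).
\end{equation}
In fact, if $K$ were bounded along a subsequence, then $\vartheta$ and, by \eqref{crude}, $p(r)$ would be bounded below. The other two assertions follow from $s^2\ge K/8$ and $\vartheta\ge c/\sqrt K$.

\begin{lemma}\label{lem:density}
Let $d\to\infty$ and $K\to\infty$. For $\gamma\in\R^N$ put $S=\sum\gamma_j(\xi_j^2-1)$. Let $f$ and $f_S$ be the continuous densities of $F$ and of the measure $\BE[S^2;F\in\D x]$. For large $n$, all $\gamma$ and all $x\ge0$,
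\[
f(x)\le\frac Cs,\qquad|f(x)-f(0)|\le\frac{Cx}{s^2},\qquad f_S(x)\le\frac{C\|\gamma\|^2}s,\qquad f(0)\ge\frac cs.
\]
\end{lemma}

\begin{proof}
For imaginary $z$ we have $\BE e^{zF/2}=L(z):=\prod(1-c_jz)^{-1/2}$ and
\[
\BE[S^2e^{zF/2}]=L(z)\Bigl\{\Bigl(\sum_j\frac{\gamma_jc_jz}{1-c_jz}\Bigr)^2+2\sum_j\frac{\gamma_j^2}{(1-c_jz)^2}\Bigr\}.
\]
In the sectors $\pi/3\le|\arg z|\le\pi/2$ we have $|1-c_jz|^2\ge3/4$. There the expression in braces is at most $C\|\gamma\|^2(1+s|z|)^2$ in modulus, and $L(z)=O(|z|^{-(d+3)/2})$ for fixed $n$. Hence, for $x\ge0$, the contour in the inversion formula
\[
f(x)=\frac1{4\pi i}\int_{i\R}L(z)e^{-zx/2}\,\D z,
\]
and in its analogue for $f_S$, can be rotated to the rays $z=ye^{\pm i\pi/3}$, $y\ge0$. On these rays $|e^{-zx/2}|\le1$ and $|e^{-zx/2}-1|\le xy/2$. The first three bounds therefore follow from
\begin{equation}\label{ray}
|L(z)|=\prod_j(1-c_jy+c_j^2y^2)^{-1/4}\le C(1+sy)^{-4}.
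\end{equation}

To prove \eqref{ray}, put $b=(1-\delta)y$. The function $u+\log(1-u+u^2)$ vanishes at $0$ and has derivative $u(1+u)/(1-u+u^2)$. It is thus at least $c\min(u^2,|u|)$ for $u\ge-1$. If $b\le1$, sum this bound over $u=c_jy$ and use $\sum c_j=0$ to get $|L(z)|\le\exp(-c\min(s^2y^2,sy))$. If $b>1$, then
\[
|L(z)|^{-4}\ge(3/4)^d(1+b+b^2)^{d+3}\ge(2b)^d,
\]
while $sy\le y\sum|c_j|\le2Nb$. This gives \eqref{ray} for $d\ge16$.

Suppose that $sf(0)\to0$ along a subsequence. The second bound then implies that $\limsup\PP(0\le F/s\le\eps)\le C\eps^2$ for every $\eps\in(0,1)$. If $c_1/s\to0$, this contradicts the central limit theorem, since $|c_j|\le\max(1,c_1)$ and $s\to\infty$. Otherwise we may assume that $c_1/s\ge b_0>0$. Write $F/s=(c_1/s)(\xi_1^2-1)+F'$, where $F'$ is independent of $\xi_1$, centred, and has variance at most $2$. The inequalities of Cantelli and Chebyshev give $\PP(-C\le F'\le b_0/2)\ge c$. For such $F'$, the event $0\le F/s\le\eps$ asks $\xi_1^2$ to lie in an interval of length at least $\eps$ within a fixed compact subset of $(0,\infty)$. So the event has probability at least $c\eps$, again a contradiction.
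\end{proof}

Let $\QQ_0$ be the probability measure with $\PP$-density proportional to $e^{-F/2}\mathbf 1\{F>0\}$. We write $O_2(b)$ for a random variable whose $L^2(\QQ_0)$-norm is $O(b)$. Under the assumptions of Lemma~\ref{lem:density}, $\BE[e^{-F/2};F>0]\sim2f(0)$, the $\QQ_0$-law of $F/2$ tends to the standard exponential law, and
\begin{equation}\label{moments}
F=O_2(1),\qquad\sum_j\gamma_j\xi_j^2=\sum_j\gamma_j+O_2(\|\gamma\|).
\end{equation}
In particular, $R^2=N+O_2(\sqrt N)$ and $\chi^2=\nu+O_2(\sqrt N)$. Put
\[
P_+=\delta^{\nu/2}\prod_{j\ge2}(1+\eta_j)^{1/2},\qquad P_-=\delta^{\nu/2}\prod_{j\ge2}(1-\eta_j)^{-1/2},
\]
so that $\prod s_j=s_1P_+P_-$ and $P_-/P_+=e^J$.

\begin{lemma}[Two-point tail in growing dimension]\label{lem:tail}
Let $d\to\infty$ and $K\to\infty$. Then
\[
p(r)\sim\frac{2f(0)s_1P_+P_-}{\sqrt{2-\delta}},\qquad\frac{p(r+t/\kappa)}{p(r)}=\QQ(W>t)\to e^{-t}\quad(t\ge0).
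\]
The event $\Omega_0=\{\|Z\|\ge1/2\}$ satisfies $\QQ(\Omega_0^c)\le4/m$, and $\D\QQ/\D\QQ_0\le2$ on $\Omega_0$.
\end{lemma}

\begin{proof}
For the pair $(U_1,U_2)$, the conditional probability of $D>r$ increases with $\|Z\|$. Hence $\QQ(\Omega_0^c)$ is at most the probability that a $\operatorname{Beta}(\nu/2,\nu/2)$ variable is below $1/4$. This is at most $4/m$ by Chebyshev's inequality. Since $\|Z\|\le1$, the density $\D\QQ/\D\QQ_0=\|Z\|^{-1}/\BE_{\QQ_0}\|Z\|^{-1}$ is at most $2$ on $\Omega_0$.

By \eqref{moments}, $\|Z\|^2=1-\delta\chi^2/R^2=1-\delta/2+o(1)$ in $\QQ_0$-probability. Therefore
\[
\QQ(\Omega_0)\,\BE_{\QQ_0}\|Z\|^{-1}=\BE_{\QQ_0}[\|Z\|^{-1};\Omega_0]=(1-\delta/2)^{-1/2}+o(1).
\]
With \eqref{defQ}, this gives the formula for $p(r)$. It also shows that $\D\QQ/\D\QQ_0\to1$ in $\QQ_0$-probability, so $\QQ-\QQ_0\to0$ in total variation. Thus $W=\nu F/R^2$ is asymptotically standard exponential under $\QQ$.
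\end{proof}

\subsection{Localization}

Fix $\eta_*\in[1/2,1)$, and let $k_*=\#\{j:\eta_j>\eta_*\}\le4(1+2J)$. We call a pair $(x,y)$ \emph{separated}, respectively a point $x$ \emph{polar}, if
\[
-\langle Hx,y\rangle>\frac16\sqrt{\frac KN}\,\max(\|Hx\|,\|Hy\|),\qquad\text{respectively}\qquad\sum_{j\le k_*}x_j^2\ge\frac K{16N}.
\]
Let $\ell_1,\ell_2$ be the heights of $x=V+Z$ and $y=V-Z$, and put $\ell^*=\max(\ell_1,\ell_2)$. We say that an event holds \emph{typically} if its complement has $\QQ$-probability $O(1/K)$.

\begin{lemma}[Localization]\label{lem:local}
Let $d\to\infty$ and $K\to\infty$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Typically $(x,y)$ is separated. Moreover, $\ell^*/\sqrt{K+J}$ is tight under $\QQ$.
\item Suppose that $J=O(\sqrt K)$. Then typically $x$ and $y$ are polar. There are random variables $T$ and $Y\ge0$ such that, under $\QQ$, $T$ is independent of $(W,Y)$, the density of $T$ tends uniformly to the standard normal density, and $\BE_\QQ Y^2\le C(1+J)$. For each fixed $\eps>0$, typically
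\[
|\ell_1+\ell_2|\le Y+\eps\sqrt v\,|T|,\qquad|\ell_1-\ell_2-\sqrt v\,T|\le\eps\sqrt v\,|T|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:tail}, Chebyshev's inequality and $K\le N$ show that, for fixed $\eps$, a term $O_2(\sqrt K)$ is typically at most $\eps K$ in modulus, and a term $O_2(\sqrt N)$ is typically at most $\eps N$.

Put $A_i=\sum_{j\le m}\eta_j^i\xi_j^2$ for $i=0,1,2$, where $0^0=1$. By \eqref{moments} and Lemma~\ref{lem:par},
\[
\widehat K:=\|g\|^2-\delta A_0-2\delta A_1=(1-\delta)\|\xi\|^2+F-2\delta A_1=K+O_2(\sqrt K).
\]
Write the projection of $Hg$ onto $g^\perp$ as $(\delta\widehat v)^{1/2}\ee$, with $\ee$ a unit vector. From $\langle(I-H)g,g\rangle=\delta(A_0+A_1)$ and $\|(I-H)g\|^2=\delta(A_0-A_2)$ we get
\begin{equation}\label{gforms}
\langle Hg,g\rangle=\widehat K+\delta A_1,\qquad\|Hg\|^2=\widehat K-\delta A_2,\qquad
\widehat v=\frac{A_0\widehat K-\delta A_1^2}{\|g\|^2}-A_2.
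\end{equation}
Decompose
\[
\omega=\nu^{-1/2}T\,\ee+(1-T^2/\nu)^{1/2}\omega',
\]
where $\omega'$ is conditionally uniform on the unit sphere of $\{g,\ee\}^\perp$. Under both $\QQ$ and $\QQ_0$, the variable $T$ is independent of $(\xi,\omega')$ and has density proportional to $(1-t^2/\nu)_+^{(\nu-3)/2}$. This density converges uniformly to the standard normal one, and $\BE T^4\le3$.

At a uniform unit vector of an $l$-dimensional subspace with projection $P$, a quadratic form with matrix $M\ge0$ has mean $\operatorname{tr}(PM)/l$ and variance at most $2\operatorname{tr}(M^2)/l^2$. Since $\chi^2/l=1+O_2(m^{-1/2})$ for $l\in\{\nu-1,\nu\}$, it follows that
\[
\chi^2\langle M\omega,\omega\rangle=\operatorname{tr}M+O_2(\|\eta\|)\qquad\text{for }M\in\{H,H^2\},
\]
and likewise with $\omega'$ in place of $\omega$. The same formulas give $\chi^2\langle H\ee,\omega'\rangle^2=O_2(1)$. In particular,
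\[
\Delta:=\langle H\zeta,\zeta\rangle-A_1=O_2(\|\eta\|),\qquad\|H\zeta\|^2=\|\eta\|^2+O_2(\|\eta\|).
\]
By \eqref{id2} and the relation $\ell_1-\ell_2=2\nu\langle HZ,V\rangle/\delta$,
\begin{equation}\label{sumdiff}
\ell_1+\ell_2=\frac\nu{R^2}(F+\Delta),\qquad\ell_1-\ell_2=\frac{2\sqrt\nu\,\chi}{R^2}\sqrt{\widehat v}\;T.
\end{equation}

(i) Recall that $2\delta\|\eta\|^2\le K$. By \eqref{gforms}, typically $R^2\le2N$,
\[
-R^2\langle Hx,y\rangle=\widehat K-\delta\Delta\ge K/2,\qquad
R^2\max(\|Hx\|^2,\|Hy\|^2)\le2\widehat K+2\delta\|H\zeta\|^2\le4K.
\]
These inequalities imply separation. On $\{F>0\}$ we have $\|g\|^2=A_0+(1-\delta)\chi^2+F\ge A_0$, so $\widehat v\le\widehat K$. Tightness now follows from \eqref{sumdiff}.

(ii) Here $A_2$ and $\|H\zeta\|^2$ are $O_2(\sqrt K)$. For $j>k_*$ we have $s_j^2\le2/(1-\eta_*)$. Hence typically
\[
\sum_{j\le k_*}g_j^2\ge\|Hg\|^2-CA_2\ge K/2,\qquad\sum_{j\le k_*}\zeta_j^2\le4\|H\zeta\|^2\le K/8.
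\]
Together with $R^2\le2N$ and the triangle inequality, this shows that both points are polar.

Since $A_1^2\le A_0A_2$, we have $|\widehat v-A_0\widehat K/\|g\|^2|\le2A_2$. Also $A_0=m+O_2(\sqrt N)$ and $\|g\|^2=(2-\delta)m+O_2(\sqrt N)$. So $\widehat v/v$ and $2\sqrt\nu\chi/R^2$ are typically within any fixed distance of $1$. This proves the bound for $\ell_1-\ell_2$.

Finally, $|\langle H\omega,\omega\rangle-\langle H\omega',\omega'\rangle|\le2T^2/\nu+\langle H\ee,\omega'\rangle^2$. Put
\[
Y=\bigl(F+|\chi^2\langle H\omega',\omega'\rangle-A_1|+\chi^2\langle H\ee,\omega'\rangle^2\bigr)\mathbf 1_{\Omega_0}.
\]
This is a function of $(\xi,\omega')$, and $\BE_\QQ Y^2\le2\BE_{\QQ_0}Y^2\le C(1+J)$. Typically $R^2\ge\nu$, $\chi^2\le2\nu$, $|T|\le K^{1/4}$, and $\Omega_0$ occurs. Then $|\ell_1+\ell_2|\le Y+4T^2\le Y+\eps\sqrt v|T|$ for large $n$.
\end{proof}

\subsection{Poisson approximation}

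The next lemma shows that $J/2$ is the critical height. A point well below it is unlikely to have a distant partner, and a polar point well above it is unlikely to be sampled.

\begin{lemma}\label{lem:volume}
Let $\tau$ be admissible. For large $n$, all $x\in\Sp^{m-1}$ and all $u\in\R$,
\begin{align}
n\,\PP\bigl(D(x,U)>r,\ (x,U)\text{ separated}\bigr)&\le Ce^{\ell(x)-J/2},\label{degree}\\
n\,\PP\bigl(U\text{ polar},\ \ell(U)>u\bigr)&\le C(1+J)^2e^{J/2-u}.\label{high}
\end{align}
\end{lemma}

\begin{proof}
Lemmas \ref{lem:par}, \ref{lem:density} and \ref{lem:tail} give $p(r)\ge cP_+P_-/\sqrt K$. By \eqref{adm} and $P_-/P_+=e^J$,
\begin{equation}\label{Ppm}
nP_+/\sqrt K\le Ce^{-J/2},\qquad nP_-/\sqrt K\le Ce^{J/2}.
\end{equation}
Let $\ee$ be a unit vector and $A\subset\{y\in\Sp^{m-1}:|\langle y,\ee\rangle|\ge b\}$. Suppose that the projection of $A$ onto $\ee^\perp$ has volume at most $\Upsilon\operatorname{Vol}(\mathbb B^\nu)$. The projection is at most two-to-one and has Jacobian $|\langle y,\ee\rangle|$. Since $\operatorname{Vol}(\mathbb B^\nu)/|\Sp^{m-1}|\sim(\pi N)^{-1/2}$, we obtain
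\begin{equation}\label{proj}
\PP(U\in A)\le\frac{C\Upsilon}{b\sqrt N}.
\end{equation}

By \eqref{id1}, the points $y$ with $D(x,y)>r$ lie in an ellipsoid with semi-axes $\varrho(1+\eta_j)^{1/2}$, where $\varrho^2=\delta(1+2\ell(x)/\nu)_+$. All these semi-axes are at least $\varrho$. So in every direction we may take
\[
\Upsilon=\varrho^\nu\prod_{j\le m}(1+\eta_j)^{1/2}\le\sqrt2\,P_+e^{\ell(x)}.
\]
Apply \eqref{proj} with $\ee=Hx/\|Hx\|$ and $b=\frac16\sqrt{K/N}$, and use \eqref{Ppm}. This gives \eqref{degree}. (If $Hx=0$, the event is empty.)

For \eqref{high} we may assume that $k_*\ge1$. Then $\eta_1>1/2$, and so $\delta/(1-\eta_1)\le2K$. A polar point satisfies $x_i^2\ge b^2:=K/(16k_*N)$ for some $i\le k_*$. Put $z=\nu(1-\eta_i)b^2/(2\delta)$. If also $\ell(x)>u$, then
\[
\sum_{j\ne i}(1-\eta_j)x_j^2<\delta\bigl(1-2(u+z)/\nu\bigr).
\]
Projecting along the $i$th axis, we may therefore take
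\[
\Upsilon=P_-e^{-u-z}\Bigl(\frac{1-\eta_i}{1-\eta_1}\Bigr)^{1/2}\le CP_-e^{-u-z}\sqrt{k_*z}\le C\sqrt{k_*}\,P_-e^{-u}.
\]
Summing \eqref{proj} over $i$ gives the bound $Ck_*^2P_-e^{-u}/\sqrt K$, and \eqref{high} follows.
\end{proof}

We use Theorem~1 of Arratia, Goldstein and Gordon \cite{agg} in the following form. Let $\mathcal G$ be a symmetric Borel set of pairs, and put $\lambda_{\mathcal G}=\binom n2\PP((U_1,U_2)\in\mathcal G)$. Then
\begin{equation}\label{CS}
\bigl|\PP\bigl((U_i,U_j)\notin\mathcal G\text{ for all }i<j\bigr)-e^{-\lambda_{\mathcal G}}\bigr|\le4n\lambda_{\mathcal G}\sup_x\PP\bigl((x,U)\in\mathcal G\bigr).
\end{equation}
Indeed, if pairs sharing an index are declared neighbours, their term $b_3$ vanishes, and each of $b_1,b_2$ is at most half the right-hand side.

\begin{lemma}\label{lem:poisson}
Let $\Pi_n\to0$, and let $\tau$ be admissible with limit $\lambda$. Then
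\[
\PP(D_n\le r+t/\kappa)\to\exp(-\lambda e^{-t}),\qquad t\ge0.
\]
\end{lemma}

\begin{proof}
We first show that $J\to\infty$. If $J$ is bounded along a subsequence, then so is $\sum_{j\ge2}\eta_jw_j$, and $K\to\infty$ forces $\tau\to1$. From $\tau a_j^2=2\eta_j/(1+\eta_j)$ we then get $\limsup a_2<1$ and $\sum a_j^4=O(1)$, contrary to $\Pi_n\to0$. By passing to subsequences, it remains to treat two cases.

\emph{Case 1: $J/\sqrt K\to\infty$.} Here $\vartheta\to1$. Let $\mathcal G$ consist of the separated pairs with $W>t$ and $\ell^*\le J/4$. By Lemmas \ref{lem:tail} and \ref{lem:local}(i), $\lambda_{\mathcal G}\to\lambda e^{-t}$, and the expected number of other sample pairs with $W>t$ tends to $0$. By \eqref{degree}, the error in \eqref{CS} is $O(e^{-J/4})$.

\emph{Case 2: $J=O(\sqrt K)$.} Here $\vartheta$ is of exact order $J/\sqrt K$. Put $u_\pm=J/2\pm\sqrt J$, and fix $\eps\in(0,1/4)$. Since $2\ell^*=\ell_1+\ell_2+|\ell_1-\ell_2|$, Lemma~\ref{lem:local}(ii) shows that typically
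\[
\sqrt v|T|\le\frac{2u_\pm-Y}{1+2\eps}\quad\Longrightarrow\quad\ell^*\le u_\pm\quad\Longrightarrow\quad\sqrt v|T|\le\frac{2u_\pm+Y}{1-2\eps}.
\]
Condition on $(W,Y)$, and use the boundedness of the density of $T$ and $\BE_\QQ Y\le C\sqrt J$. This gives
\[
\bigl|\QQ(W>t,\,\ell^*\le u_\pm)-\QQ(W>t)\,\QQ(\sqrt v|T|\le1+J)\bigr|\le C\,\frac{\eps J+\sqrt J}{\sqrt K}+O(1/K),
\]
where $C$ does not depend on $\eps$. As $\QQ(\sqrt v|T|\le1+J)\sim\vartheta$ and $\eps$ is arbitrary, both signs satisfy
\begin{equation}\label{trunc}
\binom n2p(r)\,\QQ(W>t,\,\ell^*\le u_\pm)\to\lambda e^{-t}.
\end{equation}
By \eqref{adm} and Lemma~\ref{lem:local}, the expected number of sample pairs with $W>0$ that are not separated, or contain a non-polar point, is $O(K^{-1/2})$.

Let $\mathcal G$ consist of the separated pairs with $W>t$ and $\ell^*\le u_-$. Then $\lambda_{\mathcal G}\to\lambda e^{-t}$, and the error in \eqref{CS} is $O(e^{-\sqrt J})$ by \eqref{degree}. By \eqref{trunc}, the expected number of pairs with $W>t$ and $u_-<\ell^*\le u_+$ tends to $0$. By \eqref{high}, the sample contains a polar point of height above $u_+$ with probability $O(J^2e^{-\sqrt J})$. So, with probability tending to $1$, every sample pair with $W>t$ belongs to $\mathcal G$.
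\end{proof}

For admissible $\tau$ we have $\kappa r\ge\nu(1-\delta)\ge K/3\to\infty$. Hence any limit law of $\kappa(D_n-r)$ is also the limit law of $\kappa\sqrt r(M_n-2\sqrt r)$. Similarly, $1-D_n\sim2-M_n$ whenever $M_n\to2$. It therefore suffices to prove Theorem~\ref{thm:laws} in terms of $D_n$.

\begin{proof}[Proof of Theorem~\ref{thm:laws}(a)]
Since $K\le N$, the numbers $\vartheta_n$ are bounded below, so $p(r_n)\to0$. As $D\ge Z_1^2$, this implies $r_n\to1$. Now $r$ is the mean of $a_1^2,\dots,a_N^2$ with weights $(1-\tau a_j^2)^{-1}$, and $a_N=0$. Hence $\tau_n\to1$. Since $a_2\to1$, we get $J_n\to\infty$ and $\vartheta_n\to1$.

Lemma~\ref{lem:fixed} now gives $\binom n2p(1-t\eps_n)\to\psi(t)/\psi(1)$. It also shows that $p(r_n)/\eps_n^{d+1}$ has the order of $\eps_n^{-(k-1)/2}\prod_{j>k}(1-a_j^2)^{-1/2}$. This tends to infinity, both for $k\ge2$ and, as $a_2\to1$, for $k=1$. Thus $n\eps_n^{(d+1)/2}\to0$. By \eqref{deficit}, the set $\{y:D(x,y)>1-t\eps_n\}$ lies in a cap of probability $O(\eps_n^{(d+1)/2})$. Apply \eqref{CS} to $\mathcal G=\{D>1-t\eps_n\}$.
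\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:laws}(b)]
By Lemmas \ref{lem:tail} and \ref{lem:poisson},
\begin{equation}\label{both}
\PP(D_n\le r_n+t/\kappa_n)\to\exp(-e^{-t}),\qquad p(r_n+t/\kappa_n)/p(r_n)\to e^{-t}
\end{equation}
for $t\ge0$. Fix $\lambda>1$, and let $r',\kappa'$ belong to an admissible sequence with limit $\lambda$. The two lemmas apply to $r',\kappa'$, uniformly in $t\ge0$ by monotonicity. Comparing the two limits for the distribution function of $D_n$ gives
\[
\kappa'(r_n+t/\kappa_n-r')\to t+\log\lambda
\]
for $t=0$ and $t=1$, and hence for all real $t$. So \eqref{both} holds for $t>-\log\lambda$. Since $\lambda$ is arbitrary, it holds for all $t$.
\end{proof}

\subsection{A dominant major axis}

\begin{proof}[Proof of Theorem~\ref{thm:laws}(c)]
Put $\eps=n^{-2/(d+1)}$ and fix $t>0$. By \eqref{deficit}, the points of a pair with $1-D\le t\eps$ lie within distance $C\sqrt{t\eps}$ of the two opposite poles $\pm(1,0,\dots,0)$. On these caps $V_1^2=O(\eps^2)$. Multiply the coordinates $2,\dots,m$ of the sample points in the caps by $\eps^{-1/2}$. The two resulting point processes converge to the corresponding restrictions of $\mathcal P$ and $\mathcal P'$. The assertion follows from \eqref{deficit} and the continuous mapping theorem.
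\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:laws}(d)]
Here $\limsup a_2<1$ and $\sum a_j^4=O(1)$. Write $\mathcal W=\sup_{i,l}(\Lambda_i+\Lambda_l'+\Psi_{il})$.

\emph{Step 1: the parameters.} Let $\tau$ be any sequence with $K\to\infty$. Since $K=\delta\eta_1w_1+O(1)$, we have $\tau\to1$ and
\[
1-\tau\sim\frac\delta K,\qquad\iota:=\frac{1-\eta_1}{\eta_1}\sim\frac{2\delta}K,\qquad\delta\sim1-r,\qquad\kappa\sim\frac\nu{1-r},\qquad J\to J_*.
\]
Moreover, $c_1\sim K$ and $\sum_{j\ge2}c_j^2=O(K)$ by Lemma~\ref{lem:par}. Hence $F/K\vertk\xi_1^2-1$ under $\PP$, and the second bound of Lemma~\ref{lem:density} gives $Kf(0)\to(2\pi e)^{-1/2}$. By Lemma~\ref{lem:tail},
\begin{equation}\label{lam}
\binom n2\vartheta p(r)\sim\frac{n^2P_-^2(1+J_*)e^{-J_*}}{\pi\sqrt e\,K}.
\end{equation}

For every $\tau$, Lemma~\ref{lem:par} gives $(1-\delta)\sum a_j^2=O(\sqrt K)$ and
\begin{equation}\label{Kr}
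K/\tau=Nr-\delta\sum_ja_j^2(1+\eta_j)=Nr-\sum_ja_j^2+O(1+\sqrt K).
\end{equation}
Fix $t\in\R$ and put $r'=r_n+t/\kappa_n$. Then $N(r'-r_n)=O(1)$ and $1-r'\sim1-r_n$. By \eqref{Kr}, $Nr'-\sum a_j^2\to\infty$, so $r'$ is the value of $r$ at some $\tau'$. Since $K/\tau$ is bounded for $\tau\le1/2$, \eqref{Kr} shows that the corresponding $K'$ tends to infinity. It follows that $K'\sim K(\tau_n)$, $\kappa'\sim\kappa_n$ and $\vartheta'\sim\vartheta_n$. By Lemma~\ref{lem:tail}, applied at the smaller of $r_n$ and $r'$, the sequence $\tau'$ is admissible with limit $e^{-t}$. It therefore suffices to prove that every admissible sequence with limit $\lambda$ satisfies
\begin{equation}\label{goal}
\PP(D_n\le r)\to\PP\bigl(\mathcal W+J_*-\log(1+J_*)+\log\lambda\le0\bigr).
\end{equation}

\emph{Step 2: reduction to bounded heights.} Choose $\eta_*>\limsup a_2^2$, so that $k_*=1$ for large $n$. Let $u\ge1$, and use Lemma~\ref{lem:local}(ii) with $\eps=1/4$. Typically, $\ell^*\le u$ implies $\sqrt v|T|\le4u+2Y$, and then $\min(\ell_1,\ell_2)\ge-2u-2Y$. Consequently
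\[
\QQ\bigl(\ell^*\le u,\ \min(\ell_1,\ell_2)<-4u\bigr)\le\frac{C\,\BE_\QQ[Y;Y>u]}{\sqrt K}+O(1/K)\le\frac C{u\sqrt K}+O(1/K).
\]
Combine this with \eqref{adm}, \eqref{high} and Lemma~\ref{lem:local}(ii). With probability at least $1-C/u-o(1)$, all sample pairs with $W>0$ consist of polar points with heights in $[-4u,u]$.

\emph{Step 3: the points of bounded height.} On each hemisphere $\pm x_1>0$, write
\[
x_j=\varrho\,\theta_j(\eta_1-\eta_j)^{-1/2}\quad(2\le j\le m),\qquad\theta\in\Sp^{\nu-1}.
\]
Then $\varrho^2=\eta_1-\langle Hx,x\rangle=\delta'-2\delta\ell/\nu$, where $\delta'=\eta_1(\delta-\iota(1-\delta))\sim\delta$. On each hemisphere, the last $\nu$ coordinates of $U$ have Lebesgue density $(|\Sp^{m-1}|\,|x_1|)^{-1}$. Let $\D\theta$ be the uniform probability measure. For $\ell\in[-4u,u]$, the mean measure of the sample is thus
\begin{equation}\label{mean}
(1+o(1))\frac{nP'}{\sqrt{\pi N}\,|x_1|}\,e^{-\ell}\,\D\ell\,\D\theta,\qquad P'=\prod_{j=2}^m\Bigl(\frac{\delta'}{\eta_1-\eta_j}\Bigr)^{1/2}.
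\end{equation}
Put $K_0=\nu(1-\delta)-\delta\sum\eta_j=K/2+O(1)$. Since $\nu(1-\delta)^2\le K$ and $\|\eta\|=O(1)$, a Taylor expansion gives
\[
2\log\frac{P'}{P_-}=\nu\log\Bigl(1-\frac{\iota(1-\delta)}\delta\Bigr)-\sum_{j\ge2}\log\Bigl(1-\frac{\iota\eta_j}{1-\eta_j}\Bigr)=-\frac{\iota K_0}\delta+o(1)\to-1.
\]
For uniform $\theta$ we have $\nu\sum_{j\ge2}\eta_j\theta_j^2/(\eta_1-\eta_j)=\eta_1^{-1}\sum_j\eta_j+O_\PP(1)$. Insert this into $\eta_1x_1^2=\langle Hx,x\rangle-\sum_{j\ge2}\eta_jx_j^2$, and use $(1-\delta)\sum\eta_j=O(\sqrt K)$. Uniformly for $\ell\in[-4u,u]$, we obtain
\begin{equation}\label{x1}
\nu\eta_1x_1^2=K_0+O_\PP(\delta).
\end{equation}
So $Nx_1^2/K\to1$ in probability, while $Nx_1^2/K\ge1/16$ for polar points. By bounded convergence, the restriction of \eqref{mean} to polar points differs by $o(1)$ in total variation from $\gamma e^{-\ell}\D\ell\,\D\theta$, where $\gamma=\lim nP_-/\sqrt{\pi eK}$. By \eqref{lam},
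\begin{equation}\label{gam}
2\log\gamma+\tfrac12=\log\lambda+J_*-\log(1+J_*).
\end{equation}
Up to $o(1)$ in total variation, the polar sample points with heights in $[-4u,u]$ therefore form two independent Poisson processes with this intensity, one for each hemisphere.

\emph{Step 4: the excesses.} We evaluate the right-hand side of \eqref{id2} for two of these points. If they lie in the same hemisphere, the term $j=1$ tends to $+\infty$ in probability. If they lie in opposite hemispheres, then $\nu(1-\tau)Z_1^2/\delta\to1/2$, and \eqref{x1} together with $V_1=(x_1^2-y_1^2)/(4Z_1)$ gives $\nu V_1^2/\delta=O_\PP(1/K)$. In this case the term $j=1$ tends to $-1/2$.

The remaining terms add up to
\[
\frac\nu\delta\sum_{j\ge2}\frac{\eta_j^2(x_j^2+y_j^2)+2\eta_jx_jy_j}{2(1+\eta_j)}.
\]
Realize each $\theta$ as a normalized standard normal vector. For the $i$th point of the first process this gives $\sqrt{\nu/\delta}\,x_j=(1+o_\PP(1))G_{ij}(\eta_1-\eta_j)^{-1/2}$, with a factor that does not depend on $j$, and similarly for the second process. Split the sum at a large fixed index. Beyond it, the coefficients are uniformly small, because $\eta_j^2\le C/j$. As $n$ and then the splitting index tend to infinity, the squares in this part contribute $\sigma^2$. The products $G_{ij}G'_{lj}$ are uncorrelated for different $(i,l)$. By the multivariate Lindeberg theorem, they contribute independent $N(0,\sigma^2)$ variables. Hence, for opposite hemispheres, the sums converge jointly in law to $(-\Psi_{il})$. For equal hemispheres they are tight.

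It follows that the excesses of pairs in opposite hemispheres converge jointly to $\ell(x)+\ell(y)+\frac12+\Psi_{il}$, and all other excesses tend to $-\infty$. The heights are the points $\Lambda_i+\log\gamma$ and $\Lambda_l'+\log\gamma$ that lie in $[-4u,u]$. The limiting excesses have no atoms. Letting $u\to\infty$, we obtain \eqref{goal} from Step 2 and \eqref{gam}.

\emph{Step 5: the tail of $\mathcal W$.} In terms of the independent normal variables $B_\pm=(G_{1j}\pm G_{1j}')/\sqrt2$, the $j$th term of $\Psi_{11}$ is
\[
\frac{\rho_jB_-^2}{2(1+\rho_j)}-\frac{\rho_jB_+^2}{2(1-\rho_j)}.
\]
Its exponential moment of order $2$ equals $1$, as does that of $\sigma\mathcal N_{11}-\sigma^2$. By Fatou's lemma, $\BE e^{2\Psi_{11}}\le1$. For $t\ge1$, a first moment bound gives
\[
\PP(\mathcal W>t)\le2e^{-t}+\iint_{x,y\le t}e^{-x-y}\min\bigl(1,e^{-2(t-x-y)}\bigr)\,\D x\,\D y\le Cte^{-t}.
\]
Keeping only the highest point of each process gives a matching lower bound. Thus
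\begin{equation}\label{tailW}
cte^{-t}\le\PP(\mathcal W>t)\le Cte^{-t},\qquad t\ge1.
\end{equation}
In particular, $\mathcal W$ is finite and nondegenerate.
\end{proof}

\begin{proof}[Completion of the proofs of Theorems \ref{thm:poisson} and \ref{thm:laws}]
Every sequence has a subsequence along which $d$ is constant or tends to infinity, and $\Pi_n$ converges. A diagonal argument then gives a further subsequence satisfying the hypotheses of one of (a)--(d).

In (a) and (c), the normalized $M_n$ has a nondegenerate limit that is bounded above. In (d), the limit is not of Gumbel type, by \eqref{tailW}. The Gumbel criterion thus follows from (b) and the convergence of types theorem.

By \eqref{taun}, the exponential in \eqref{formula} equals $\exp(-p(x)/p(r_n))$. In (a) and (b), Lemma~\ref{lem:fixed} and \eqref{both} show that, after normalization, this monotone function and $\PP(D_n\le x)$ tend to the same continuous distribution function. The convergence is therefore uniform. By the subsequence principle, \eqref{formula} holds whenever $\Pi_n\to0$.

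In (d), we have $p(r_n+t/\kappa_n)/p(r_n)\to e^{-t}$ by Step 1, so \eqref{formula} would imply a Gumbel limit. In (c), we have $r_n\to1$ as in (a), and Lemma~\ref{lem:fixed} applies with $k=1$. So \eqref{formula} would imply that $(2-M_n)/(1-r_n)$ has a Weibull limit with exponent $d+1$. But the limit in (c) exceeds $t$ whenever $\mathcal P$ has no point within distance $C\sqrt t$ of the origin, which has probability $\exp(-C't^{(d+1)/2})$. This contradicts the convergence of types theorem. Hence \eqref{formula} fails if $\Pi_n\not\to0$.

Finally, the uniformity assertion holds because the sequence of ellipsoids with $a_2=1$ is arbitrary.
\end{proof}

\section{Remarks and open problems}

\begin{remark}
For a fixed ellipsoid with $a_1=\dots=a_k>a_{k+1}$ and $k\ge2$, all finite $\beta_j$ vanish. Theorem~\ref{thm:laws}(a) and Lemma~\ref{lem:fixed} then give \eqref{HJ}, with the constant in closed form:
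\[
K_{\mathcal A}=\frac{d!\,\Gamma(\frac d2+1)}{\Gamma(\frac{d+1}2)\Gamma(\frac k2)\Gamma(\alpha+1)}\prod_{j=k+1}^d(1-a_j^2)^{-1/2}.
\]
For the semi-axes $1,1,a$ of \cite{he26}, this equals $24/(35\sqrt{1-a^2})$.
\end{remark}

\begin{remark}\label{rem:theta}
Let $k$ semi-axes equal $1$ and the others $0$, where $2\le k=o(\log n)$ and $\log n=o(d)$. By \eqref{taun} and Lemmas \ref{lem:density} and \ref{lem:tail},
\[
2\log n=\frac N2\log\Bigl(1+\frac{kw_1}N\Bigr)-\frac k2\log(1+w_1)+O(\log K),\qquad K\le\min(N,kw_1).
\]
Since $\log(1+w_1)\le\log(N/k)+\log(1+kw_1/N)$, this forces $kw_1/N\to0$, and then $kw_1\sim4\log n$. Hence $v\sim4\log n$ and $J_n\sim\frac{k-1}2\log(k^{-1}\log n)$, so that
\[
\vartheta_n\sim2\Phi\Bigl(\frac{(k-1)\log(k^{-1}\log n)}{4\sqrt{\log n}}\Bigr)-1.
\]
If $k\log\log n/\sqrt{\log n}\to b\in[0,\infty]$, then $\vartheta_n\to2\Phi(b/8)-1$. In this family, the classical Poisson formula thus holds exactly when $k\log\log n/\sqrt{\log n}\to\infty$. By continuity, the vanishing semi-axes may be replaced by sufficiently small positive ones. For constant $k$, the factor $\vartheta_n$ has order $\log\log n/\sqrt{\log n}$, which matches the triple logarithm in the centring of \cite{mr93}.
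\end{remark}

Our argument gives no rate in \eqref{formula}, and the best rate that is uniform over all ellipsoids with $a_2=1$ remains to be determined. The proof also relies on the exact quadratic identities \eqref{id1} and \eqref{id2}. It does not cover other convex bodies of growing dimension, such as $\ell_p$-balls, for which a substitute for the height function would be needed.

\begin{thebibliography}{99}

\bibitem{anr} M.~Appel, C.~Najim and R.~Russo (2002). Limit laws for the diameter of a random point set. \emph{Adv. Appl. Probab.} 34, 1--10.

\bibitem{agg} R.~Arratia, L.~Goldstein and L.~Gordon (1989). Two moments suffice for Poisson approximations: the Chen--Stein method. \emph{Ann. Probab.} 17, 9--25.

\bibitem{bp08} R.~W.~Butler and M.~S.~Paolella (2008). Uniform saddlepoint approximations for ratios of quadratic forms. \emph{Bernoulli} 14, 140--154.

\bibitem{cfj13} T.~Cai, J.~Fan and T.~Jiang (2013). Distributions of angles in random packing on spheres. \emph{J. Mach. Learn. Res.} 14, 1837--1864.

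\bibitem{dfs15} Y.~Demichel, A.~K.~Fermin and P.~Soulier (2015). The diameter of an elliptical cloud. \emph{Electron. J. Probab.} 20, 1--32; arXiv:1407.6312.

\bibitem{hjpq26} J.~Heiny, T.~Jiang, T.~Pham and Y.~Qi (2026). Maximum of sparsely equicorrelated Gaussian fields and applications. arXiv:2603.05306.

\bibitem{hk25} J.~Heiny and C.~Kleemann (2025). Maximum interpoint distance of high-dimensional random vectors. \emph{Bernoulli} 31, 537--560.

\bibitem{he26} N.~Henze (2026). A 4/7-limit law for the largest interpoint distance in a rotational ellipsoid. arXiv:2605.24627.

\bibitem{hj26} N.~Henze and S.~R.~Jammalamadaka (2026). The limit law of the largest interpoint distance in a $d$-dimensional ellipsoid. arXiv:2606.29036.

\bibitem{jj15} S.~R.~Jammalamadaka and S.~Janson (2015). Asymptotic distribution of the maximum interpoint distance in a sample of random vectors with a spherically symmetric distribution. \emph{Ann. Appl. Probab.} 25, 3571--3591.

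\bibitem{lao10} W.~Lao (2010). \emph{Some Weak Limit Laws for the Diameter of Random Point Sets in Bounded Regions}. KIT Scientific Publishing.

\bibitem{mr93} P.~Matthews and A.~Rukhin (1993). Asymptotic distribution of the normal sample range. \emph{Ann. Appl. Probab.} 3, 454--466.

\bibitem{mm07} M.~Mayer and I.~Molchanov (2007). Limit theorems for the diameter of a random sample in the unit ball. \emph{Extremes} 10, 129--150.

\bibitem{sc16} M.~Schrempp (2016). The limit distribution of the largest interpoint distance for distributions supported by a $d$-dimensional ellipsoid and generalizations. \emph{Adv. Appl. Probab.} 48, 1256--1270.

\bibitem{sc19} M.~Schrempp (2019). Limit laws for the diameter of a set of random points from a distribution supported by a smoothly bounded set. \emph{Extremes} 22, 167--191.

\end{thebibliography}

\end{document}
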